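# Exact limits of closed-form inference with a single treated cluster using the *t*-test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lau and Li (2025) propose a two-sided $t$-test for one treated cluster and $m\ge2$ control clusters. The cluster estimators are independent and normal in the limit, and the treated standard deviation is at most $\rho$ times the $k$th smallest control standard deviation. They obtain a closed-form critical value for $k=1$ at small levels and optimize numerically elsewhere. This paper determines how far explicit critical values extend to all levels $\alpha<1/2$. For $k=1$, the smallest valid critical value is always the larger of their closed form and the one-sample critical value of Bakirov and Székely. Their closed form is valid at every level exactly when $m\rho^2$ reaches an explicit constant smaller than $1.2$. For every $k$ and every $\rho\ge1$, the variance configuration suggested by their large-$m$ analysis is exactly least favorable. The condition $\rho\ge1$ cannot be weakened: for $k=2$, every $m$ and every $0<\rho<1$, we construct variances under which the resulting test over-rejects at all sufficiently small levels.

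**Keywords:** Single treated cluster, $t$-test, least favorable variances, exact size, Gaussian quadratic forms.

## 1 Introduction

When only one cluster is treated, its variance has to be bounded by comparison with the control clusters. A valid critical value then solves an extremal problem over all variances that respect the bound. This paper studies that problem for the test of Lau and Li (2025) and locates the boundaries at which its simple solutions fail.

Conley and Taber (2011) and Ferman and Pinto (2019) handle few treated clusters when controls are numerous. Ibragimov and Müller (2010, 2016) keep the number of clusters fixed but need several treated ones. Hagemann (2020) allows a single treated cluster under a bound on relative heterogeneity. Alvarez, Ferman and Wüthrich (2025) survey the area.

The closest work is Lau and Li (2025). They reduce the size calculation to as many as $k(2m+1-k)/2$ one-dimensional optimizations. For $k=1$ and $m\ge4$, they prove that a rescaled Student quantile is valid below a cutoff level, which ranges from about $3.5\%$ to $12.8\%$ in their Table 2. For general $k$, their large-$m$ analysis suggests giving $k-1$ controls zero variance and the others a common variance. They report that the resulting critical value is often valid in numerical experiments, and they recommend checking it case by case.

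We add three results, for any $m\ge2$ and two-sided levels $\alpha<1/2$. First, we solve the case $k=1$ for every $\rho\geq 0$. This gives a necessary and sufficient condition for the Student critical value to be valid, and an explicit counterexample whenever it is not. Second, we prove that the large-$m$ configuration is least favorable for every $k$ when $\rho\ge1$, so no numerical check is needed there. Third, we show that this statement fails for $k=2$ and every $0<\rho<1$, and we bound the size distortion from below as $\alpha\to0$.

Our starting point is an integral representation and a reduction to few distinct variances. In this model both are due to Lau and Li (2025), who build on Bakirov (1989, 1998) and Bakirov and Székely (2006). We include short proofs in a convenient normalization. The main new step is a global comparison. We bound the characteristic polynomial of a configuration from below by a geometric mean of the polynomials of at most three extremal configurations.

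Section 2 gives examples, and Section 3 describes the procedure. Section 4 states the theorems, and Section 5 concludes. The appendices contain the proofs.

## 2 Motivating examples

**Example 2.1 (Difference-in-differences).** One state adopts a policy and $m$ states do not. Each state supplies a before–after difference in mean outcomes. A researcher who allows the treated state to be up to twice as noisy as the second least noisy control takes $(k,\rho)=(2,2)$. Any bound that permits all $m+1$ variances to be equal and positive has $\rho\ge1$, so it is covered by Theorem 4.3.

**Example 2.2 (A precise treated cluster).** Let $m=5$, $k=2$ and $\rho=0.2$, and use the critical value $1.87$. Give the treated cluster standard deviation $0.2$. At control standard deviations $(0,1,1,1,1)$, the null rejection probability evaluates to $0.0098$. At $(1,1,1,1,1)$ it is $0.0188$. Used without a check, the large-$m$ configuration would nearly double the size of a $1\%$ test. Theorem 4.4 explains this failure.

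## 3 Inference procedure

### 3.1 Assumptions

We work in the normal limit model under the null of no treatment effect. Theorem 4.1 of Lau and Li (2025) transfers rejection probabilities from this model to asymptotically normal, asymptotically independent cluster estimators.

**Assumption 3.1.** The variables $\psi_l\sim\mathcal N(0,\sigma_l^2)$, $1\le l\le m+1$, are independent, and $m\ge2$. Cluster $m+1$ is treated.

**Assumption 3.2.** For given $\rho\ge0$ and $1\le k\le m$, we have $\sigma_{m+1}\le\rho\sigma_{(k)}$, where $\sigma_{(k)}$ is the $k$th smallest of $\sigma_1,\dots,\sigma_m$.

Let $\bar\psi$ and $S_m^2$ be the sample mean and sample variance of the controls, and let $T_m=(\psi_{m+1}-\bar\psi)/S_m$. The rejection probability at critical value $c$ is
$$P(\sigma)=\mathbb P\big[|\psi_{m+1}-\bar\psi|>cS_m\big].$$
The size $p_m(c;k,\rho)$ is the supremum of $P(\sigma)$ under Assumption 3.2. We call $c$ *valid* at level $\alpha$ if the size is at most $\alpha$.

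Write $t_d$ for a Student variable with $d$ degrees of freedom and $t_{d,a}$ for its upper $a$-quantile. Set
$$\kappa=\frac{mc^2}{m-1},\qquad R=\frac{m\kappa}{1+\kappa},\qquad \tau=\frac1R .$$
Thus $c>m^{-1/2}$ is equivalent to $R>1$.

### 3.2 Algorithm

Let $q_k(c)$ be the rejection probability when $\sigma_{m+1}=\rho$, exactly $k-1$ controls have standard deviation $0$, and the others have standard deviation $1$. In particular,
$$q_1(c)=\mathbb P\big[|t_{m-1}|\sqrt{\rho^2+1/m}>c\big].$$
For $\rho>0$, Lemma A.1 gives
$$q_k(c)=\frac1\pi\int_1^\infty\frac{dt}{t\sqrt{(t-1)(1+yt)^{m-k}\{1+(k-1)\rho^2y^2t/\kappa\}}},\tag{1}$$
where $y$ is the positive solution of
$$(k-1)\rho^2y^2+\{1+m\rho^2-(k-1)(1+\kappa)/m\}\,y=\kappa .$$

**Algorithm 3.1.** Fix $\alpha\in(0,1/2)$ and reject when $|T_m|>\mathrm{cv}$, where $\mathrm{cv}$ is chosen as follows.

- **Case 1 ($k=1$, any $\rho\ge0$).** Take $\mathrm{cv}=\max\{c^S,c^0\}$, where
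$$c^S=\sqrt{\rho^2+\tfrac1m}\;t_{m-1,\alpha/2},\qquad c^0=\sqrt{\frac{(m-1)R_\alpha}{m(m-R_\alpha)}},\qquad R_\alpha=\max_{2\le n\le m}\frac{n\,t_{n-1,\alpha/2}^2}{n-1+t_{n-1,\alpha/2}^2}.$$
- **Case 2 (any $k$, $\rho\ge1$).** Take the solution of $q_k(\mathrm{cv})=\alpha$.

The next section shows that in both cases $\mathrm{cv}$ is the smallest valid critical value.

## 4 Theory

### 4.1 The one-sample benchmark

For an integer $n>R$, let
$$b_n(c)=\mathbb P\Big[t_{n-1}^2>\frac{(n-1)R}{n-R}\Big],$$
and let $b_n(c)=0$ for $n\le R$. For $n\ge2$, this is the rejection probability when $n$ controls share a positive variance and all other variances vanish. Bakirov and Székely (2006) prove that, for $c>m^{-1/2}$,
$$p_{m,0}(c):=\sup_{\sigma:\ \sigma_{m+1}=0}P(\sigma)=\max_{2\le n\le m}b_n(c).\tag{2}$$
These configurations satisfy Assumption 3.2 for every $(k,\rho)$. Since $b_2(m^{-1/2})=1/2$, only critical values $c>m^{-1/2}$ can be valid at a level below $1/2$. For such levels, $p_{m,0}(c)\le\alpha$ holds exactly when $c\ge c^0$.

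### 4.2 The exact size when $k=1$

**Theorem 4.1.** *For every $m\ge2$, $\rho\ge0$ and $c>m^{-1/2}$,*
$$p_m(c;1,\rho)=\max\{q_1(c),\,p_{m,0}(c)\}.$$
*Consequently, for $\alpha\in(0,1/2)$, the smallest valid critical value is $\max\{c^S,c^0\}$. The closed form $c^S$ is valid if and only if*
$$\rho^2\ \ge\ \rho_*^2(m,\alpha):=\Big(\frac{c^0}{t_{m-1,\alpha/2}}\Big)^2-\frac1m .$$

When $\rho<\rho_*$, the configuration behind $b_n$, with $n$ attaining $R_\alpha$, makes $c^S$ over-reject.

The one-sample $t$-test is conservative for $\alpha\le2\Phi(-\sqrt3)\approx0.083$ (Bakirov and Székely, 2006; see Ibragimov and Müller, 2010, Theorem 1). Hence $\rho_*=0$ at those levels. The next theorem identifies when no restriction on the level is needed.

**Theorem 4.2.** *Let $k=1$ and $m\ge2$. The closed form $c^S$ is valid at every $\alpha\in(0,1/2)$ if and only if*
$$m\rho^2\ \ge\ t_{m-1,1/4}^{-2}-1.\tag{3}$$
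*Under (3), $p_m(c;1,\rho)=q_1(c)$ for all $c>m^{-1/2}$. The right side of (3) is less than $1.2$ for every $m$.*

**Table 1.** Smallest $\rho$ for which $c^S$ is valid when $k=1$, rounded to three decimals.

| Level | $m=5$ | $m=10$ | $m=20$ | $m=25$ | $m=50$ |
|---|---|---|---|---|---|
| $\alpha\le0.083$ | 0 | 0 | 0 | 0 | 0 |
| $\alpha=0.1$ | 0 | 0 | 0.006 | 0.007 | 0.008 |
| $\alpha=0.2$ | 0.110 | 0.109 | 0.085 | 0.077 | 0.056 |
| all $\alpha<1/2$ | 0.406 | 0.320 | 0.236 | 0.213 | 0.153 |

For example, at $m=50$ and $\rho=0.2$, the cutoff of Lau and Li is $4.663\%$, which excludes a $5\%$ test. By Theorem 4.2, their closed form is in fact valid at every level below $50\%$.

### 4.3 General $k$

**Theorem 4.3.** *For every $m\ge2$, $1\le k\le m$, $\rho\ge1$ and $c>m^{-1/2}$,*
$$p_m(c;k,\rho)=q_k(c).$$

The following construction shows that the constant $1$ cannot be lowered for any $m$.

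**Theorem 4.4.** *Let $m\ge2$, $k=2$ and $0<\rho<1$. The configuration*
$$\sigma_1^2=\frac{1-\rho^2}{1+(m-1)\rho^2},\qquad\sigma_2=\dots=\sigma_m=1,\qquad\sigma_{m+1}=\rho$$
*satisfies Assumption 3.2, and*
$$\lim_{c\to\infty}\frac{P(\sigma)}{q_2(c)}=\Lambda_m(\rho):=\rho\Big(1+\frac{\rho^{-2}-1}{m}\Big)^{m/2}>1 .$$
*Hence the test calibrated by $q_2(c)=\alpha$ has size at least $(\Lambda_m(\rho)+o(1))\,\alpha$ as $\alpha\to0$.*

The distortion is unbounded as $\rho\to0$. For the parameters of Example 2.2, $\Lambda_5(0.2)\approx16.2$. Zholud (2014) studies tail constants of this kind for Student statistics more generally.

## 5 Conclusion

At levels below $1/2$, the single-treated-cluster $t$-test needs no optimization over variances when $k=1$ or $\rho\ge1$. For $k=1$, we found the exact region in which the Student critical value is valid. For a statement covering all $k$ and all levels, the boundary is $\rho=1$.

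We do not give an exact size formula for $k\ge2$ and $0<\rho<1$, where the numerical procedure of Lau and Li (2025) remains available. For an individual $k\ge3$, the threshold for $\rho$ may be smaller than $1$.

## Appendix A. Technical lemmas

Throughout this appendix, $c>m^{-1/2}$, so $1/m<\tau<1$. For a configuration with $\sigma_{m+1}>0$, write, for $1\le l\le m$,
$$v=\sigma_{m+1}^2,\quad x_l=\kappa\sigma_l^2,\quad a_l=\frac1{1+x_l},\quad u_l(t)=\frac1{1+x_lt},\quad w_l=(v+\tau x_l)a_l,$$
and let $A=\sum_la_l$.

### A.1 Representation and reduction

Define
$$\mathcal I(H)=\frac1\pi\int_1^\infty\frac{dt}{t\sqrt{(t-1)H(t)}}.$$
Let $Z_0,Z_1,\dots$ be independent standard normal variables. The formula of Craig (1991) can be written as
$$\mathbb P[Z_0^2>z]=\frac1\pi\int_1^\infty \frac{e^{-zt/2}}{t\sqrt{t-1}}\,dt,\qquad z\ge0 .$$
For $\lambda_l\ge0$, it follows that
$$\mathbb P\Big[Z_0^2>\sum_l\lambda_lZ_l^2\Big]=\mathcal I\Big(\prod_l(1+\lambda_lt)\Big).\tag{4}$$
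If the $\phi_r$ are nonnegative constants that sum to one, Hölder's inequality gives
$$\log H\ge\sum_r\phi_r\log H^{(r)}\ \text{ on }[1,\infty)\quad\Longrightarrow\quad\mathcal I(H)\le\max_r\mathcal I(H^{(r)}).\tag{5}$$
For integers $n>R$, equation (4) gives $b_n(c)=\mathcal I(H_n)$, where
$$H_n(t)=\Big(1+\frac{Rt}{n-R}\Big)^{n-1},\qquad L_n(t):=\frac{H_n'(t)}{H_n(t)}=\frac{R(n-1)}{n-R+Rt}.$$

**Lemma A.1.** *Suppose $\sigma_{m+1}>0$. There is a unique $\vartheta>0$ such that dividing all variances by $\vartheta$ makes $\sum_lw_l=1$. In this normalization, $P(\sigma)=\mathcal I(H)$, where*
$$H(t)=\sum_lw_l\prod_{h\ne l}(1+x_ht)=\prod_{l=1}^{m-1}(1+\lambda_lt),\qquad\lambda_l\ge0 .$$
*Moreover, $\delta:=\tau-v$ satisfies*
$$w_l=\tau-\delta a_l=v+\delta x_la_l,\qquad\delta=\frac1{\kappa A}>0,\qquad\sigma_l\le\sigma_{m+1}\iff\delta x_l\le\frac vA .\tag{6}$$

*Proof.* The test rejects when
$$\psi^\top V\psi:=m\psi_{m+1}^2-2\psi_{m+1}\sum_{l\le m}\psi_l+\kappa\tau\Big(\sum_{l\le m}\psi_l\Big)^2-\kappa\sum_{l\le m}\psi_l^2>0 .$$
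Let $\Sigma$ be the covariance matrix of $\psi$. The first three terms form a quadratic form in $(\psi_{m+1},\sum_{l\le m}\psi_l)$ with determinant $m\kappa\tau-1=\kappa$. The matrix determinant lemma and $tx_lu_l=1-u_l$ give
$$D(t):=-\det(I-t\Sigma V)=F(t)\prod_l(1+x_lt),\qquad F(t)=t\sum_l(v+\tau x_l)u_l-1 .\tag{7}$$
On $[0,\infty)$, the function $F$ increases strictly from $-1$ to a positive, possibly infinite, limit. Let $1/\vartheta$ be its root. Dividing the variances by $\vartheta$ moves the root to $1$, which means $\sum_lw_l=1$.

Since $t(v+\tau x_l)u_l-w_l=(t-1)w_lu_l$, we then have $D=(t-1)H$. The polynomial $H$ has nonnegative coefficients and $H(0)=1$. Its roots are real because $\Sigma^{1/2}V\Sigma^{1/2}$ is symmetric. So $H$ factors as stated, and that matrix has eigenvalues $1,0,-\lambda_1,\dots,-\lambda_{m-1}$. Now (4) gives $P(\sigma)=\mathcal I(H)$.

The first identity in (6) is algebra. Summing it over $l$ gives $\delta A=m\tau-1=1/\kappa$, and the last statement follows. ∎

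Unless stated otherwise, all quantities below are normalized as in Lemma A.1, and $L=H'/H$.

**Lemma A.2 (Lau and Li, 2025, Theorem 4.2).** *Let $\rho>0$. The size is attained either with $\sigma_{m+1}=0$, or with $\sigma_{m+1}=\rho$ and $\sigma_1,\dots,\sigma_m\in\{0,1,\gamma\}$ for some $\gamma>0$.*

*Proof.* All diagonal entries of $V$ are nonzero, so $\psi^\top V\psi$ has no atom at zero when $\sigma\ne0$. Hence $P$ is continuous away from the origin. By scale invariance and compactness, a maximizer exists.

Suppose that it has $v>0$, and that $x_1\ne x_2$ both lie outside $\{0,\kappa v/\rho^2\}$. Small changes of $(x_1,x_2)$ with $a_1+a_2$ fixed preserve Assumption 3.2 and the normalization. They move $\zeta=1/(a_1a_2)$ in both directions.

Along this path, $x_1+x_2=(a_1+a_2)\zeta-2$ and $x_1x_2=\zeta-1-x_1-x_2$ are affine in $\zeta$. The determinant (7) is symmetric in $x_1,x_2$ and affine in each, so $H$ is affine in $\zeta$. It is not constant in $\zeta$, because $H'(0)=1-mv+(1-\tau)\sum_lx_l$. Thus $\mathcal I(H)$ is strictly convex in $\zeta$, which contradicts maximality. Rescaling gives the stated form. ∎

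### A.2 Comparison with one-sample configurations

**Lemma A.3.** *Let $1\le j<m$ be an integer, and let $0<w'<w<\tau$ satisfy $jw+(m-j)w'=1$. Put*
$$\bar x=\frac w{\tau-w},\qquad\bar y=\frac{w'}{\tau-w'},\qquad\bar\lambda=jw\,\bar y+(1-jw)\,\bar x .$$
*There is a convex combination $M$ of at most two of the functions $L_n$, $R<n\le m$, such that for all $t\ge0$,*
$$\bar B(t):=\frac1{j(\tau-w)}\Big[\frac{j-1}{1+\bar xt}+\frac{1-jw}{1+\bar\lambda t}\Big]\ \ge\ M(t).$$

*Proof.* Let $\nu=1/w$, so that $\max\{j,R\}<\nu<m$. Put
$$n=\lfloor\nu\rfloor,\quad\theta=\nu-n,\quad g=\nu-j,\quad e=m-\nu,\quad\xi=\nu-R,\quad s=Rt,\quad S=\xi+s .$$
The numbers $g,e,\xi$ are positive. Since $j$ and $m$ are integers, $g\ge\theta$ and $e\ge1-\theta$.

First, we compute $\bar B$. Substitution gives
$$\bar x=\frac R\xi,\qquad\bar y=\frac{Rg}{\nu e+g\xi},\qquad\frac{\bar x}{\bar\lambda}=1+\frac{je}{g(\xi+e)} .$$
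Using $\nu(j-1)+g=j(\nu-1)$, we obtain
$$\frac{\bar B}R=\frac{\nu-1}S+\frac gj\Big[\frac1{\xi+s\bar\lambda/\bar x}-\frac1S\Big]=\frac{\nu-1+\Gamma}S,\qquad\Gamma=\frac s{s+\xi S/e+\xi\nu/g}\ge0.$$

Second, we choose
$$M=\phi L_n+(1-\phi)L_{n+1},\qquad\phi=\frac{(1-\theta)\max\{\xi-\theta,0\}}\xi .$$
Here $R<n+1\le m$, and the term $L_n$ is present only if $n>R$. Let $z=s-R+1$ and $W=S+1-\theta$. Then
$$\frac{L_n}R=1-\frac z{S-\theta},\qquad\frac{L_{n+1}}R=1-\frac zW,\qquad\frac{\nu-1}S=1-\frac zS .$$
It follows that $M/R=(\nu-1+E)/S$, where
$$E=\frac{\theta(1-\theta)\,s\,z}{\xi(S-\theta)W}\ \text{ if }\xi>\theta,\qquad E=\frac{(1-\theta)z}W\ \text{ if }\xi\le\theta .$$

Third, we show that $E\le\Gamma$. This is clear when $z\le0$, so assume $z>0$, which implies $s>0$. Let $\mu=\min\{1,\theta/\xi\}$. In both cases above, $E\le\mu(1-\theta)z/W$. From $\mu\xi\le\theta\le g$ and $1-\theta\le e$,
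$$\frac{\mu(1-\theta)s}\Gamma\le(1-\theta)s+\theta S+(1-\theta)\nu=S+(1-\theta)R\le W+R-1 .$$
Since $z\le W$ and $z+R-1=s$, we conclude that
$$\frac E\Gamma\le\frac{z(W+R-1)}{sW}\le1 .\qquad∎$$

### A.3 Monotonicity in the control variances

Let $G(t)=\sum_lw_lu_l(t)$, $G_1=G(1)$ and $\omega_l(t)=w_lu_l(t)/G(t)$. Since $H=G\prod_l(1+x_lt)$, we have $L=\sum_lx_lu_l(1-\omega_l)$.

**Lemma A.4.** *Start from a normalized configuration with $x_i>0$, and vary $x_i$ alone. Then $\partial\vartheta/\partial x_i=\epsilon:=\delta a_i^2/G_1$, and*
$$\frac{\partial P}{\partial x_i}=-\frac1{2\pi}\int_1^\infty\frac{K(t)\,dt}{\sqrt{(t-1)H(t)}},$$
*where*
$$K=u_i\sum_{l\ne i}\omega_l\{1+\epsilon a_l(x_l-x_i)\}-\epsilon L .\tag{8}$$
*Equivalently,*
$$K=u_i\sum_{l\ne i}\omega_l(1-\epsilon C_l),\qquad C_l=a_l(x_i-x_l)+\frac{w_ix_l}{w_l}+\sum_{h\ne l}\frac{x_hu_h}{u_i}.\tag{9}$$

*Proof.* From (7), $\partial F/\partial x_i=t(\tau-vt)u_i^2$. At the starting point $F=(t-1)G$, so $F'(1)=G_1$. Differentiating $F(1/\vartheta)=0$ gives the formula for $\epsilon$.

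After renormalization, $H(t)=D(t/\vartheta)/(t-1)$. Therefore
$$K:=\frac1t\frac{\partial\log H}{\partial x_i}=u_i-\frac{vu_i^2}G+\frac\delta{t-1}\Big[\frac{u_i(u_i-a_i)}G+a_i\Big(\frac{u_i}G-\frac{a_i}{G_1}\Big)\Big]-\epsilon L .$$
Equation (8) follows from $w_i=v+\delta x_ia_i$ and the identities
$$u_i-a_i=-(t-1)x_ia_iu_i,\qquad u_ia_l-a_iu_l=(t-1)(x_l-x_i)u_ia_iu_la_l .$$
For (9), write $L=\sum_l\omega_l\sum_{h\ne l}x_hu_h$. In the term $l=i$, use $\omega_ix_hu_h=u_i\omega_hw_ix_h/w_h$.

Near $x_i>0$, each coefficient of $H$ is smooth and is either positive or identically zero. So $\partial\log H/\partial x_i$ is locally bounded, uniformly in $t\geq 1$, and we may differentiate under the integral. ∎

**Lemma A.5.** *Suppose $\sigma_{m+1}>0$ and $\sigma_l\le\sigma_{m+1}$ for all controls. If $x_i$ is the smallest positive coordinate, then $\partial P/\partial x_i\le0$.*

*Proof.* By (9), it suffices to show that $\delta a_i^2C_l\le G_1=\sum_hw_ha_h$ for $l\ne i$ and $t\ge1$.

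Each $x_h$ is zero or at least $x_i$, so $x_hu_h/u_i\le x_ha_h/a_i$. By (6), $\delta a_ix_h\le v\le w_h$ for all $h$. Hence
$$\delta a_i^2C_l\le\delta a_i^2a_l(2x_i-x_l+x_ix_l)+w_ia_i+\sum_{h\ne i,l}w_ha_h .$$
It remains to check that $\delta a_i^2(2x_i-x_l+x_ix_l)\le w_l$.

If $x_l\ge x_i$, then $\delta a_i^2(2x_i-x_l)\le\delta a_ix_i\le\delta a_lx_l$ and $\delta a_i^2x_ix_l\le\delta a_ix_l\le v$. These two bounds add up to $w_l$.

If $x_l=0$, then $A\ge1+a_i\ge2a_i^2$. So $2\delta a_i^2x_i\le2a_i^2v/A\le v=w_l$. ∎

**Lemma A.6.** *Suppose $\sigma_{m+1}>0$, exactly $j$ controls share the largest coordinate $x_i=x>0$, and every other control has $\sigma_l\le\sigma_{m+1}$. Then $\partial P/\partial x_i\le0$ in each of the following cases:*

*(a) $j\ge3$;*

*(b) $j\le2$, $m\ge3$, $c^2\ge1+1/m$, and some control has zero variance.*

*Proof.* Drop the subscript from $a_i,u_i,w_i$, and let $O$ index the other $m-j$ controls. By (6),
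$$\delta\sum_{l\in O}x_la_l\le v.\tag{10}$$

(a) Put $\Omega=j\omega_i\le1$, $G_O=\sum_{l\in O}w_la_l$ and $J=G_1-j\delta a^2x=jav+G_O$. For $t\ge1$ we have $u_l\le a_l$, so (8) gives
$$G_1K\ge\frac{u(j-\Omega)}jJ-\delta a^2xu(1-\Omega)-\delta a^2\sum_{l\in O}x_la_l .$$
Since $G\ge jwu$, we have $u(1-\Omega)\le G_O/(jw)$. Also $\delta ax\le w$. Together with (10), these facts bound the two subtracted terms in total by $aG_O/j+a^2v=aJ/j$.

Next, $u/a=1-(t-1)xu$ and $(j-1)xu\le L$. Thus
$$G_1K\ge\frac{aJ}j\Big\{\frac{(j-1)u}a-1\Big\}\ge\frac{aJ}j\{j-2-(t-1)L\}\ge\frac{aJ}j\{1-(t-1)L\}.$$
The polynomial $H$ has degree at least $2$, so
$$\int_1^\infty\frac{1-(t-1)L}{\sqrt{(t-1)H}}\,dt=\Big[2\sqrt{(t-1)/H}\Big]_1^\infty=0 .$$
Lemma A.4 now gives the claim.

(b) The hypotheses give $\tau\le2/(m+1)$ and $2j\le m+1$. We first show that $v\ge\delta a(1-a)$. If not, then $v<\delta a$ and $v<\delta/4$, and the latter means $v<\tau/5$. By (6) and (10),
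$$1\le(m+1)v+j\delta(1-a)<(m+1-2j)v+j\tau\le\frac{m+1+3j}5\,\tau\le\frac{m+1}2\,\tau\le1,$$
a contradiction.

The function $r\mapsto r(\tau-\delta r)$ is concave on $[a,1]$. Its endpoint values $wa$ and $v$ are both at least $\delta a(1-a)=\delta a^2x$. Evaluating it at each $a_l$ and summing gives $G_1\ge m\delta a^2x$, that is, $\epsilon mx\le1$.

Finally, we bound $C_l$. Its first term is at most $x$. Because $x_l/w_l$ and $x_lu_l$ are increasing in $x_l$, each of the remaining $m$ terms is at most $x$. There is one such term for each control, and it vanishes for a control with zero variance. Hence $C_l\le mx$, and $K\ge0$ by (9). ∎

**Lemma A.7.** *Suppose $\sigma_{m+1}>0$, some controls have standard deviation $\gamma>1$, and all other controls have standard deviation at most $1$. Let $\sigma^\circ$ be obtained by lowering the former to $1$. Then*
$$P(\sigma)\le\max\{P(\sigma^\circ),\ \mathbb P[t_1^2>mc^2]\}.$$

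*Proof.* Here we do not normalize. The eigenvalues of $\Sigma^{1/2}V\Sigma^{1/2}$ are $\vartheta$, $0$ and $-\vartheta\lambda_l$. Order the $\lambda_l$, and mark the corresponding quantities for $\sigma^\circ$ with a circle.

The two matrices are congruent through a diagonal matrix with entries at least $1$. By Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9), such a congruence multiplies each ordered eigenvalue by a factor of at least $1$. Thus $\vartheta\lambda_l\ge\vartheta^\circ\lambda_l^\circ$.

Let $X$ be the increase in $\sum_lx_l$ from $\sigma^\circ$ to $\sigma$. Only largest coordinates move along the segment between the two configurations. For a largest coordinate, $G_1\ge a_i$ and $A\ge ma_i$ after normalization. So the scale-invariant derivative $\epsilon$ of Lemma A.4 lies in $(0,1/(m\kappa)]$. Hence $0<\vartheta-\vartheta^\circ\le X/(m\kappa)$.

Define
$$\lambda_l'=\frac{\vartheta\lambda_l-\vartheta^\circ\lambda_l^\circ}{\vartheta-\vartheta^\circ}\ge0 .$$
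The trace of $\Sigma V$ is $mv-(1-\tau)\sum_lx_l$, so
$$\sum_l\lambda_l'=1+\frac{(1-\tau)X}{\vartheta-\vartheta^\circ}\ge1+(1-\tau)m\kappa=mc^2 .$$
With $\phi=\vartheta^\circ/\vartheta$, we have $\lambda_l=\phi\lambda_l^\circ+(1-\phi)\lambda_l'$. Concavity of the logarithm and $\prod_l(1+\lambda_l't)\ge1+mc^2t$ give
$$\log H\ge\phi\log H^\circ+(1-\phi)\log(1+mc^2t).$$
The claim follows from (4) and (5). ∎

## Appendix B. Proofs of the theorems

### B.1 Proof of Theorem 4.1

Both $q_1(c)$ and $p_{m,0}(c)$ are attained under Assumption 3.2, so only the upper bound needs proof. For $\rho=0$, it is (2).

Let $\rho>0$. If all controls have the same standard deviation $\gamma\ge1$ and $\sigma_{m+1}=\rho$, then $T_m\sim\sqrt{\rho^2/\gamma^2+1/m}\;t_{m-1}$, so $P(\sigma)\le q_1(c)$. By Lemma A.2, one case remains. After normalization, $j$ coordinates equal $x$ and $m-j$ equal $y$, where
$$1\le j<m,\qquad0<y<x,\qquad v=\rho^2y/\kappa .$$
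Let $w>w'$ be the corresponding weights. Then
$$H(t)=(1+xt)^{j-1}(1+yt)^{m-j-1}(1+\lambda t),\qquad\lambda=jw\,y+(1-jw)\,x .$$
Also, $q_1(c)=\mathcal I(H_*)$, where $H_*(t)=(1+y_*t)^{m-1}$ and $y_*=\kappa/(1+m\rho^2)$. Write $L_*=H_*'/H_*$.

First, we decompose $L$. From the definition of $w'$, we have $mw'(1+y)=y+y/y_*$. With (6), this yields
$$1-\frac y{y_*}=(1+y)\,j\,(w-w')=j(\tau-w)(x-y)>0 .\tag{11}$$
Define
$$\phi(t)=1-\frac{1-y/y_*}{1+yt}.$$
This function takes values in $(0,1)$ and increases to $\phi(\infty)=1$. It satisfies $\phi L_*=(m-1)y/(1+yt)$. Subtracting this expression from $L$ and using (11), we get
$$L=\phi L_*+(1-\phi)B,\qquad B(t)=\frac1{j(\tau-w)}\Big[\frac{j-1}{1+xt}+\frac{1-jw}{1+\lambda t}\Big].$$

Second, we bound $B$. By (6), $x=(w-v)/(\tau-w)\le\bar x$ in the notation of Lemma A.3. Likewise $y\le\bar y$, and so $\lambda\le\bar\lambda$. Therefore $B\ge\bar B\ge M$.

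Third, we replace $\phi(t)$ by a constant. For $R<n\le m$, we have $R/(n-R)\ge\kappa\ge y_*$. So each ratio $L_n/L_*$ is nonincreasing, and so is $M/L_*$. Hence there is $t_*\in[0,\infty]$ with $L_*\le M$ for $t<t_*$ and $L_*\ge M$ for $t>t_*$. Put $\phi_*=\phi(t_*)$. Since $\phi$ increases, $(\phi-\phi_*)(L_*-M)\ge0$ everywhere. Consequently,
$$L\ge\phi L_*+(1-\phi)M\ge\phi_*L_*+(1-\phi_*)M .$$

Integrating from $0$ to $t$ bounds $\log H$ from below by a fixed convex combination of $\log H_*$ and the $\log H_n$. By (5) and (2), $P(\sigma)\le\max\{q_1(c),p_{m,0}(c)\}$.

The statements on critical values follow because $q_1(c)\le\alpha$ exactly when $c\ge c^S$, and $p_{m,0}(c)\le\alpha$ exactly when $c\ge c^0$. ∎

### B.2 Proof of Theorem 4.2

If (3) fails, then $c^S<m^{-1/2}$ for $\alpha$ close to $1/2$, and the size is at least $1/2$. This proves necessity.

For sufficiency, Theorem 4.1 reduces the claim to $b_n\le q_1$ for $R\ge1$ and $2\le n\le m$. The case $n=m$ is immediate, so let $2\le n<m$.

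We use the standard fact that $t_{d,1/4}$ decreases in $d$, together with the values
$$t_{2,1/4}^2=\tfrac23,\qquad t_{3,1/4}^2<0.586,\qquad t_{9,1/4}^2<0.5,\qquad t_{\infty,1/4}^2>0.4549 .$$
The last value gives the constant $1.2$ in the theorem.

Put $\beta=m\rho^2/(1+m\rho^2)$. Condition (3) says that $\beta\ge\beta_m:=1-t_{m-1,1/4}^2$. Since $q_1$ increases in $\beta$, it is enough to treat
$$\beta=\min\{\beta_m,\ 3(1/n-1/m)\}>0 .$$

Regard $q_1$ and $b_n$ as survival functions of $R\in(0,m)$. Let $\gamma_l=\Gamma(l/2)/\Gamma((l-1)/2)$, where $\Gamma$ now denotes the gamma function, and let $d_l=\gamma_l^2/l$. A change of variables in the Student density gives the respective densities
$$f(R)=\sqrt{\frac{(1-\beta)d_m}{\pi R}}\;\frac{(1-R/m)^{(m-3)/2}}{(1-\beta R/m)^{m/2}},\qquad f_n(R)=\sqrt{\frac{d_n}{\pi R}}\,(1-R/n)^{(n-3)/2}\,\mathbf 1\{R<n\}.$$
On $(0,n)$, the derivative of $\log(f/f_n)$ has the sign of
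$$m\beta(n-R)(m-R)-(3-R)(m-n)(m-\beta R).$$
This quadratic has leading coefficient $n\beta>0$ and is nonpositive at $R=0$. Thus $f/f_n$ first decreases and then increases, with either part possibly absent, and $\{f\le f_n\}$ is an interval.

The difference $\Delta=q_1-b_n$ vanishes at $R=0$ and $R=m$. It strictly decreases before that interval, increases on it, and decreases after it. Therefore $\Delta\ge0$ on $[1,m)$ if either $\Delta(1)\ge0$ or $\lim_{R\downarrow0}f/f_n<1$.

For $n=2$, the values listed above give $\beta_m\le3/2-3/m$ for all $m\ge3$. So $\beta=\beta_m$, and $\Delta(1)=1/2-1/2=0$.

For $n\ge3$, we show that $(1-\beta)d_m<d_n$. The inequality $\Gamma(x+1)/\Gamma(x+1/2)>\sqrt{x+1/4}$ for $x\ge0$ (Watson, 1959) gives $\gamma_l^2>(2l-3)/4$. We also have $\gamma_l\gamma_{l+1}=(l-1)/2$. For $l\ge3$, it follows that
$$\frac{d_l}{d_{l+1}}>\frac{(l+1)(2l-3)^2}{4l(l-1)^2}\ge1-\frac3{l(l+1)},$$
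where the last step is equivalent to $(5l-7)(l-3)\ge0$. Multiplying over $n\le l<m$ gives $d_n/d_m>1-3(1/n-1/m)$.

The same two facts give $d_m<(m-1)/(2m)$ and $d_n\ge d_3=\pi/12$. Hence
$$\frac{d_n}{d_m}>\frac{\pi m}{6(m-1)}>t_{m-1,1/4}^2=1-\beta_m .$$
For the second inequality, use the bound $0.586$ when $4\le m\le9$ and the bound $0.5$ when $m\ge10$. The two lower bounds on $d_n/d_m$ together give $d_n/d_m>1-\beta$. ∎

### B.3 Proof of Theorem 4.3

The configuration defining $q_k$ satisfies Assumption 3.2, so we need only the upper bound.

Call a configuration *low* if $\sigma_{m+1}=\rho$, all control standard deviations are at most $1$, and at least $m-k+1$ of them equal $1$. Since $\rho\ge1$, Lemma A.5 applies to low configurations. We may therefore lower the $k-1$ smallest control standard deviations to zero, one at a time and starting with the smallest, without decreasing $P$. Continuity of $P$ covers the endpoints. So every low configuration has $P\le q_k(c)$. In particular, $q_1(c)\le q_k(c)$.

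Condition (3) holds because $m\rho^2\ge2$. By Theorem 4.2, every configuration that is feasible for $k=1$ has $P\le q_1(c)\le q_k(c)$. This includes all configurations with $\sigma_{m+1}=0$.

By Lemma A.2, one case remains. We have $\sigma_{m+1}=\rho$, the control standard deviations lie in $\{0,1,\gamma\}$ with $\gamma>1$, and both $0$ and $\gamma$ occur. Lowering $\gamma$ to $1$ gives a low configuration $\sigma^\circ$.

If $m\ge3$ and $c^2\ge1+1/m$, Lemma A.6 applies all along this path. Thus $P(\sigma)\le P(\sigma^\circ)\le q_k(c)$.

Otherwise, by Lemma A.7, it suffices to show that $\mathbb P[t_1^2>mc^2]\le q_1(c)$. For $m=2$, this is immediate from the formula for $q_1$. For $m\ge3$ and $c^2<1+1/m$, let $r>0$ satisfy $r^2=mc^2/(m+1)<1$. Then
$$\mathbb P[t_1^2>mc^2]\le\mathbb P[|t_1|>2r],\qquad q_1(c)\ge\mathbb P[|t_{m-1}|>r]\ge\mathbb P[|Z_0|>r].$$
The difference
$$\mathbb P[|Z_0|>r]-\mathbb P[|t_1|>2r]=\tfrac2\pi\arctan(2r)-\{2\Phi(r)-1\}$$
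vanishes at $r=0$ and exceeds $0.70-0.69>0$ at $r=1$. Its derivative has the sign of
$$\frac{4e^{r^2/2}}{\pi(1+4r^2)}-\sqrt{2/\pi},$$
which decreases on $[0,1]$. So the difference attains its minimum over $[0,1]$ at an endpoint and is nonnegative. ∎

### B.4 Proof of Theorem 4.4

Consider control variances $(\eta,1,\dots,1)$ with $0\le\eta<1$, and treated variance $\rho^2$. This configuration satisfies Assumption 3.2 with $k=2$. Put $N=1+(m-1)\eta$.

After normalization, the coordinates are $(\eta y,y,\dots,y)$ and $v=\rho^2y/\kappa$. Moreover,
$$H(t)=(1+yt)^{m-2}(1+\lambda t),\qquad\lambda=y\{w_1+(1-w_1)\eta\}.$$
By (6), $(1+\kappa)/m=\rho^2y+1/A$. Since $1/A\le1+y$, we have $y\to\infty$ as $c\to\infty$. Then $1/(yA)\to\eta/N$, so
$$y\sim\frac\kappa{m(\rho^2+\eta/N)} .$$
The weights sum to one and each is less than $\tau$, which tends to $1/m$. Hence $w_1\to1/m$ and $\lambda\sim yN/m$.

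Dominated convergence gives $\mathcal I(H)\sim(y^{m-2}\lambda)^{-1/2}\,\mathcal I(t^{m-1})$. The case $\eta=0$ is $q_2(c)$, so
$$\Big\{\frac{P(\sigma)}{q_2(c)}\Big\}^2\longrightarrow\frac{(\rho^2+\eta/N)^{m-1}}{N\rho^{2(m-1)}} .$$
For $\eta=(1-\rho^2)/\{1+(m-1)\rho^2\}$, both $1/N$ and $\rho^2+\eta/N$ equal $\{1+(m-1)\rho^2\}/m$. The limit is then $\Lambda_m(\rho)^2$, which exceeds $1$ by Bernoulli's inequality.

The solution of $q_2(c)=\alpha$ tends to infinity as $\alpha\to0$, which proves the last statement. ∎
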